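# Limits of unwinding-free control for a satellite-mounted space manipulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaternion sliding surfaces let the base of a space manipulator take the shorter way to its desired attitude. This paper determines how far such a guarantee extends to the other bodies, for a fully actuated system with a serial revolute arm, real-valued joint set-points, and no joint limits or collision constraints. First, a lower bound on the rotation of each body is given for every controller. Then, it is proved that base and payload can approach this bound in every task if and only if the angles between consecutive joint axes add up to at least $2\pi$. Moreover, the least possible rotation of the most-rotated body is found for every arm and task, up to absolute additive and multiplicative constants. For perpendicular consecutive axes and joint errors of at most $\pi$, it is bounded independently of the number $n$ of joints, whereas joint-wise sliding can turn the payload through $\lceil n/2\rceil\pi$.

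## I. Introduction

In debris removal and on-orbit assembly, the object held by a manipulator can have more inertia than the base satellite (BS). An unnecessary turn of the payload may then cost more than an unnecessary turn of the BS.

For one rigid body, such turns are known as unwinding [2]. They are addressed by hybrid quaternion feedback in [3], by a sign-switched sliding variable in [4], and by sliding directly on $SO(3)$ in [5]. Giordano and Cenedese [1] bring the idea of [4] to space manipulators: a quaternion surface selects the shorter rotation of the BS, while each joint slides on its own scalar surface. Their shortest-rotation statement concerns the BS only. In [6], coordinated arm motions that reorient the BS are computed by local numerical optimization.

On the geometric side, motions of an arm with fixed end bodies are studied in [7]. The closest mathematical work is that of Kapovich and Millson [8], who compute the Morse indices governing the configuration spaces of spherical linkages, with angles taken modulo $2\pi$. Reconfiguration of chains is measured by the number of moves in [9]. In [10], the efficiency of Dirac's belt trick is analyzed for a belt that can bend in any direction.

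These works do not determine how much the bodies of a given arm must turn. Two results are obtained here, for fully actuated set-point tasks without joint limits or collision constraints:

*i)* All bodies share one quaternion sign, which gives an elementary lower bound. For the BS and the payload, this bound is shown to be sharp in every task exactly when the total twist of the arm is at least $2\pi$. With perpendicular consecutive axes, five joints are necessary and sufficient.

*ii)* An explicit norm of the joint error is shown to determine, up to absolute additive and multiplicative constants, how far the most-rotated body must turn. The constants depend on neither the number of joints nor the geometry.

## II. Assumptions and notation

The system consists of rigid bodies $0,\dots,n$ connected by $n\ge2$ revolute joints. Body $0$ is the BS, and body $n$ includes the payload. As in [1], all degrees of freedom are actuated and the joint vector is $q\in\mathbb R^n$, so a set-point prescribes full turns as well. Joint limits and collisions are not modeled. Translations play no role in the bounds and are omitted.

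A *task* specifies initial and desired BS attitudes and joint vectors $q^0,q^d$. Its joint error is $e=q^0-q^d$. A *maneuver* is a piecewise smooth path between the two configurations. With $\omega_j$ the inertial angular velocity of body $j$, define
$$\Theta_j=\int\|\omega_j\|\,dt,\qquad \Theta^*=\inf_{\text{maneuvers}}\ \max_{0\le j\le n}\Theta_j .$$

The unit quaternions of the rotations by $\theta$ about the coordinate axes are $X(\theta),Y(\theta),Z(\theta)$, with $Z(\theta)=\cos(\theta/2)+\mathbf k\sin(\theta/2)$ and similarly for the others. The coordinate vectors of $\mathbb R^n$ are $E_1,\dots,E_n$.

## III. Kinematic model

Let $a_j\in\mathbb S^2$ be the inertial direction of joint axis $j$. The axes are oriented so that the constant angle $\alpha_j$ between $a_j$ and $a_{j+1}$ lies in $[0,\pi/2]$. The *total twist* is
$$L=\alpha_1+\dots+\alpha_{n-1}.$$
The arm is *orthogonal* if all these angles equal $\pi/2$.

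In Denavit–Hartenberg frames, with $\alpha_n=0$, the body quaternions and velocities satisfy
$$Q_j=Q_{j-1}Z(q_j)X(\alpha_j),\qquad \omega_j=\omega_{j-1}+\dot q_ja_j. \tag{1}$$
The axes are thus the vertices of a polygonal line on $\mathbb S^2$ with sides $\alpha_j$, hinged at each vertex. Any motion of the body attitudes that agrees on the shared axes determines a joint motion through (1), and $q_j$ changes by at most $\Theta_{j-1}+\Theta_j$. Summing $\dot q_k=a_k\cdot(\omega_k-\omega_{k-1})$ gives
$$\sum_{k=i}^j\dot q_k=a_j\cdot\omega_j-a_i\cdot\omega_{i-1}-\sum_{k=i}^{j-1}\omega_k\cdot(a_{k+1}-a_k). \tag{2}$$

The relative attitude $F(q)=Q_0^{-1}Q_n$ defines a map $F:\mathbb R^n\to\mathbb S^3$. It is a submersion exactly where the axes span $\mathbb R^3$, and
$$F(q+\varphi E_1+\psi E_n)=Z(\varphi)F(q)Z(\psi). \tag{3}$$
Every unit quaternion has the form $Z(\varphi)X(d)Z(\psi)$ with a unique middle angle $d\in[0,\pi]$. For $F(q)$, this is the angle $d(q)$ between $a_1$ and $a_n$.

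**Lemma 1.** *If $L\ge\pi/2$, some configuration has $d=\pi/2$. If $L\ge3\pi/2$, each of the values $d=0$ and $d=\pi$ is attained with axes spanning $\mathbb R^3$.*

*Proof.* If $L=\pi/2$, straighten the polygonal line. Otherwise, let $k$ be the first index with $\alpha_1+\dots+\alpha_k>\pi/2$, and straighten the first $k-1$ sides into an arc of length $\ell\le\pi/2$. Since $|\ell-\alpha_k|<\pi/2<\ell+\alpha_k\le\pi$, there is a nondegenerate spherical triangle with sides $\ell,\alpha_k,\pi/2$. Hence one can make $a_{k+1}\perp a_1$ with $a_1,a_k,a_{k+1}$ independent. Placing the remaining axes on the great circle perpendicular to $a_1$ proves the first claim.

If $L\ge3\pi/2$, the remaining sides have total length at least $\pi/2$. By the first claim they can instead be shaped so that $a_n\perp a_{k+1}$. Turning joint $k+1$ then gives $a_n=\pm a_1$ with either sign. ∎

## IV. Limits on unwinding

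### A. Lower bound for every controller

Fix quaternions for the initial and desired BS attitudes. Then (1) determines $Q_j^0$ and $Q_j^d$ for all $j$. Let $\eta_j$ be the scalar part of $Q_j^0(Q_j^d)^{-1}$, and set
$$\theta_j^\sigma=2\arccos(\sigma\eta_j),\qquad \sigma=\pm1 .$$

**Theorem 1.** *For every maneuver there is one sign $\sigma$ such that $\Theta_j\ge\theta_j^\sigma$ for all $j$.*

*Proof.* The continuous lift of the BS attitude starting at $Q_0^0$ ends at $\sigma Q_0^d$ for some $\sigma$. By (1), each $Q_j$ ends at $\sigma Q_j^d$. It moves with speed $\|\omega_j\|/2$ between points at spherical distance $\arccos(\sigma\eta_j)$. ∎

In particular, if $\eta_0\eta_n<0$, the BS or the payload must take the longer way.

### B. Attainability for base and payload

To attain the bound, the arm must shed its extra joint turns without rotating its two ends. This requires connected fibers of $F$ in $\mathbb R^n$, which is stronger than connectedness modulo $2\pi$. The index formula in the first step below is that of [8], and a direct derivation is included.

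Let $D$ consist of $0$, $\pi$, and the values of $d$ at configurations with all $a_j$ on one great circle. This set is finite, because such a value is determined by a signed sum of the $\alpha_j$.

**Lemma 2.** *Let $L\ge2\pi$. Then $F$ has a smooth local right inverse around every point of $\mathbb S^3$. Moreover, $F^{-1}(F(q))$ is a connected manifold whenever $d(q)\notin D$.*

*Proof.* If $\alpha_j=0$ for some $j<n$, then $F$ depends on $q_j,q_{j+1}$ only through their sum, and merging these joints affects neither claim. Assume therefore that $\alpha_1,\dots,\alpha_{n-1}>0$. Note that $n\ge5$.

*Step 1: critical points.* Let $\mathcal U$ be the set of $(q_2,\dots,q_{n-1})$ modulo $2\pi$ for which $0<d<\pi$. The function $d:\mathcal U\to(0,\pi)$ is smooth and proper. Since $\partial\cos d/\partial q_j=a_1\cdot(a_j\times a_n)$, its critical points are the finitely many configurations with all axes on one great circle.

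At such a point, take this circle as the equator. The axes have longitudes $\lambda_k$ with
$$\lambda_1=0,\qquad \lambda_{k+1}-\lambda_k=\delta_k=\pm\alpha_k,\qquad \sin\lambda_n\ne0 .$$
Rotate nearby configurations so that $a_1$ is unchanged and $a_n$ stays on the equator. The latitudes $y_2,\dots,y_{n-1}$, with $y_1=y_n=0$, are then local coordinates. Indeed, they determine the longitude increments $\Delta_k$ smoothly through
$$\cos\alpha_k=\sin y_k\sin y_{k+1}+\cos y_k\cos y_{k+1}\cos\Delta_k .$$
Locally $d$ equals $\pm\sum\Delta_k$ plus a constant. Expansion gives $\sum\Delta_k=\lambda_n-H(y)/2+O(\|y\|^3)$, where
$$H(y)=\sum_{k=1}^{n-1}\frac{(y_k^2+y_{k+1}^2)\cos\delta_k-2y_ky_{k+1}}{\sin\delta_k}.$$
If $\sin\lambda_k\ne0$ for all $k\ge2$, comparison of coefficients shows that
$$H(y)=\sum_{k=2}^{n-1}\frac{\sin\lambda_k\sin\lambda_{k+1}}{\sin\delta_k}\left(\frac{y_{k+1}}{\sin\lambda_{k+1}}-\frac{y_k}{\sin\lambda_k}\right)^2. \tag{4}$$
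Hence $\det H=\sin\lambda_n/\prod_{k=1}^{n-1}\sin\delta_k$. By continuity this identity holds without the extra condition. So $H$ is nondegenerate, and its signature can be read from (4) after a small perturbation of the $\delta_k$.

Put $m_k=\lfloor\lambda_k/\pi\rfloor$, and let $b_k$ be $1$ if $\delta_k<0$ and $0$ otherwise. The $k$th coefficient in (4) is negative when exactly one of $b_k=1$ and $m_{k+1}\ne m_k$ holds. The indicator of this event is $b_k+m_{k+1}-m_k$. Since $m_2=-b_1$, the number of negative squares is $b+m_n$, where $b=\sum_{k=1}^{n-1}b_k$.

Neither $b$ nor $m_n$ is changed by the perturbation. For the unperturbed values, $\alpha_k\le\pi/2$ gives $\lambda_n\ge L-b\pi$, so
$$b+m_n\ge\lfloor L/\pi\rfloor\ge2 .$$
Reversing all $\delta_k$ changes $H$ into $-H$, so there are also at least two positive squares. Thus every critical point of $d$ or $-d$ on $\mathcal U$ has index at least two.

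By Lemma 1 and continuity, $d$ takes every value in $[0,\pi]$. A nondegenerate saddle is not isolated in its level set, so each value in $(0,\pi)$ is taken at a noncritical point, where the axes span $\mathbb R^3$. Lemma 1 gives spanning axes at $0$ and $\pi$ too. Together with (3), this provides the local right inverses.

*Step 2: a connected covering.* Define
$$\mathcal W=\{q\in\mathbb R^n:\ 0<d(q)<\pi,\ F(q)=X(d(q))\}.$$
For $0<d<\pi$, the Euler angles $(\varphi,\psi)$ are locally smooth. They are unique up to $2\pi(w_1,w_n)$, with integers $w_1,w_n$ of even sum. By (3), the projection $\mathcal W\to\mathcal U$ is therefore a covering. The lattice $\Lambda$ generated by $2\pi(E_1-E_n)$ and $2\pi(E_1+E_n)$ acts on $\mathcal W$ by translation.

The open set $\mathcal V=\{q\in\mathbb R^n:0<d(q)<\pi\}$ is connected. Indeed, its complement is the preimage under $F$ of two circles, and so has codimension two wherever $F$ is a submersion. The remaining points have $q_2,\dots,q_{n-1}\in\pi\mathbb Z$ and lie in countably many planes of codimension $n-2\ge3$.

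Join any $q,q'\in\mathcal W$ in $\mathcal V$, and correct the first and last joint continuously so that the path stays in $\mathcal W$. The corrected path ends in $q'+\Lambda$. Thus $\Lambda$ acts transitively on the components of $\mathcal W$. Since $\Lambda$ is abelian, an element fixing one component fixes all of them.

Let $\rho_0$ and $\rho_\pi$ be local right inverses of $F$ around $X(0)$ and $X(\pi)$. For small $\varepsilon>0$ and $0\le s\le2\pi$, consider
$$\rho_0\big(Z(-s)X(\varepsilon)Z(s)\big)+s(E_1-E_n),$$
$$\rho_\pi\big(Z(-s)X(\pi-\varepsilon)Z(-s)\big)+s(E_1+E_n).$$
Both paths are defined, because at $\varepsilon=0$ the arguments are constantly $X(0)$ and $X(\pi)$. By (3), both lie in $\mathcal W$. Their endpoints differ by the two generators of $\Lambda$, so each generator fixes a component. Hence $\mathcal W$, and with it $\mathcal U$, is connected.

*Step 3: the fibers.* Let $c\in[0,\pi]\setminus D$. Passing a nondegenerate critical point of index $k$ of a proper function attaches a $k$-cell, up to homotopy [11, §3]. Apply this to $d$ above the level $c$ and to $-d$ below it. By Step 1, $\mathcal U$ is obtained from $\{d=c\}$, up to homotopy, by attaching cells of dimension at least two.

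It follows that $\{d=c\}$ is connected and that its fundamental group maps onto that of $\mathcal U$. The connected covering $\mathcal W\to\mathcal U$ therefore stays connected over $\{d=c\}$. This restriction is the regular fiber $F^{-1}(X(c))$. By (3), the other fibers with middle angle $c$ are its translates. ∎

**Theorem 2.**

*(a) Let $L\ge2\pi$. For every task, either sign $\sigma$ and every $\varepsilon>0$, some maneuver satisfies*
$$\Theta_0\le\theta_0^\sigma+\varepsilon,\qquad \Theta_n\le\theta_n^\sigma+\varepsilon .$$
*If $d(q^0),d(q^d)\notin D$, this also holds with $\varepsilon=0$.*

*(b) Let $L<2\pi$. There is a task with $\theta_0^+=\theta_n^+=0$ for which $\inf(\Theta_0+\Theta_n)>0$.*

*Proof.* (a) Suppose first that $d(q^0),d(q^d)\notin D$. For $j=0,n$, let $Q_j(t)$, $0\le t\le1$, run at constant speed along a shortest arc from $Q_j^0$ to $\sigma Q_j^d$. The path $G=Q_0^{-1}Q_n$ joins $F(q^0)$ to $F(q^d)$. The cosine of its middle angle is analytic in $t$, and this angle starts outside $D$. It therefore lies in $D$ at only finitely many times.

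Choose $0=t_0<\dots<t_r=1$, avoiding these times, so that each $G([t_i,t_{i+1}])$ lies in the domain of a local right inverse. Use that inverse to move the joints on the interval. At each $t_i$, including the first and the last, stop both end bodies and move within the connected fiber $F^{-1}(G(t_i))$ to the joint vector needed next. These pauses add nothing to $\Theta_0$ or $\Theta_n$.

For the other tasks, $d^{-1}(D)$ is nowhere dense because $\cos d$ is analytic and nonconstant. Arbitrarily short joint motions at the beginning and the end reduce the claim to the previous case, since $\theta_j^\sigma$ is continuous.

(b) There is a joint vector $q^0$ whose angle $d_0=d(q^0)$ satisfies $d_0\le\pi/2$ and $L+d_0<2\pi$. If $L\ge3\pi/2$, take $d_0=0$ by Lemma 1. Otherwise place the axes on one great circle, always stepping toward $a_1$, which keeps them within $\pi/2$ of $a_1$.

Take $q^d=q^0+4\pi E_1$ and $Q_0^d=Q_0^0$, so that $\theta_0^+=\theta_n^+=0$. Suppose that a maneuver has
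$$\Theta_0+\Theta_n<\min\{2\pi-L-d_0,\ \pi/6\}.$$
Then $d<2\pi/3$ and $L+d<2\pi$ throughout. Close the polygonal line by the shortest arc from $a_n$ to $a_1$. A closed spherical curve shorter than $2\pi$ lies in an open hemisphere [12]. Let $S(t)$ be the signed area it encloses there, counted with multiplicity. This does not depend on the hemisphere, since the intersection of two open hemispheres is convex. Thus $S$ is continuous, piecewise smooth, and has equal initial and final values.

The variation of area of a closed curve $\gamma$ is $\dot S=\oint\gamma\cdot(\dot\gamma\times d\gamma)$. On side $k$ one has $\dot\gamma=\omega_k\times\gamma$, which contributes $\omega_k\cdot(a_{k+1}-a_k)$. On the closing arc, the normal velocity at arclength $s$ is
$$\frac{v\sin(d-s)+v'\sin s}{\sin d},\qquad |v|\le\|\omega_n\|,\quad |v'|\le\|\omega_0\| .$$
Its integral is $(v+v')\tan(d/2)$, and there is no contribution when $d=0$. Adding (2) gives
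$$\left|\frac{d}{dt}\Big(S+\sum_{k=1}^nq_k\Big)\right|\le(1+\sqrt3)(\|\omega_0\|+\|\omega_n\|).$$
Integration yields $4\pi\le(1+\sqrt3)\pi/6$, a contradiction. ∎

For $L\ge2\pi$, Theorems 1 and 2 give the exact value
$$\inf(\Theta_0+\Theta_n)=\theta_0^\sigma+\theta_n^\sigma\le2\pi,\qquad \sigma=\operatorname{sgn}_+(\eta_0+\eta_n), \tag{5}$$
where $\operatorname{sgn}_+(0)=1$. Indeed, the sums for the two signs add up to $4\pi$, and $\arccos x+\arccos y\le\pi$ exactly when $x+y\ge0$. The sign used in [1] is $\operatorname{sgn}_+(\eta_0)$, which ignores the payload.

### C. Rotation of all the bodies

The preceding construction gives no estimate for the intermediate links. Their rotation is governed by the norm
$$N(e)=\max_{1\le i\le j\le n}\frac{|e_i+\dots+e_j|}{2+\alpha_i+\dots+\alpha_{j-1}}, \tag{6}$$
where the sum of twists is empty for $i=j$. In particular, $\|e\|_\infty\le2N(e)$.

Orthogonal arms are treated first. Two known ideas are used: turning an axis upside down reverses a twist [10], and a ruler can be folded greedily into twice the length of its longest segment [13].

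**Lemma 3.** *For an orthogonal arm, or an arm with one joint, every task has a maneuver with $\max_j\Theta_j\le2\|e\|_\infty+26\pi$.*

*Proof.* Fix unit vectors $a_0\perp a_1$ in body $0$ and $a_{n+1}\perp a_n$ in body $n$. The attitude of body $j$ is given by the orthonormal pair $(a_j,a_{j+1})$, which has one even and one odd index. Moreover, $\|\omega_j\|\le\|\dot a_j\|+\|\dot a_{j+1}\|$. Choose inertial axes $\hat x,\hat y,\hat z$ so that no even vector is perpendicular to $\hat z$ in the initial or desired configuration.

Apply $\operatorname{diag}(s,s,1)$ to the even vectors and $\operatorname{diag}(1,1,s)$ to the odd ones, normalize, and let $s$ decrease from $1$ to $0$. No vector vanishes, and consecutive vectors remain perpendicular. Each vector moves along a meridian by at most $\pi/2$, so each body turns by at most $\pi$. The even vectors arrive at $\pm\hat z$ and the odd ones on the equator.

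Next turn the odd vectors about $\hat z$ to $\hat x$, which changes only even joints. Then turn the even vectors about $\hat x$ to $\hat z$, which changes only odd joints. Altogether each body turns by at most $3\pi$, and each joint changes by at most $4\pi$.

Do the same from the desired configuration. The two resulting configurations have identical body attitudes. It remains to change the joints by $2\pi w$, where
$$w\in\mathbb Z^n,\qquad 2\pi\|w\|_\infty\le\|e\|_\infty+8\pi .$$

Set $h_1=0$. For $j=2,4,\dots$, choose a sign $s_j$ with $s_jw_jh_{j-1}\le0$, and put $h_{j+1}=h_{j-1}+s_jw_j$. These integers satisfy $|h_k|\le\|w\|_\infty$. Perform three moves:

1. Turn each even vector with $s_j=-1$ through $\pi$ about $\hat x$, so that $a_j=s_j\hat z$.
2. Turn each odd vector $a_k$ through $2\pi h_k$ about $\hat z$.
3. Reverse the first move.

By (1), the second move changes each even joint by $2\pi s_j(h_{j+1}-h_{j-1})=2\pi w_j$ and leaves the odd joints unchanged. It also restores all attitudes, so the third move cancels the joint changes of the first. Each body turns by at most $2\pi+2\pi\|w\|_\infty$.

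Repeat with even and odd indices, and $\hat x$ and $\hat z$, exchanged, starting from $h_0=0$. Finally, reverse the folding of the desired configuration. The total is at most $6\pi+2(2\pi+\|e\|_\infty+8\pi)$. ∎

A general arm will be converted into an orthogonal one, group by group. The groups already converted act as gimbals, which prevent the rotations from accumulating along the chain.

**Lemma 4.** *Let two consecutive bodies carry the axes $a,a'$ and $a',a''$, with $a\perp a'\perp a''$, and keep $a$ fixed. Then $a''$ can follow:*

*(a) any smooth curve avoiding $\pm a$, with each body turning by at most $\int\|\dot a''\|/\|a\times a''\|\,dt$;*

*(b) any great-circle arc of length at most $\pi$, with each body turning by at most $2\pi$.*

*Proof.* (a) Let $\chi,\varphi$ be the colatitude and longitude of $a''$ about $a$, and keep $a'$ parallel to $a\times a''$. The angular velocities are $\dot\varphi a$ and $\dot\varphi a\pm\dot\chi a'$. Both have norm at most $(\dot\varphi^2+\dot\chi^2)^{1/2}\le\|\dot a''\|/\sin\chi$.

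(b) If the great circle misses $\pm a$, then $\varphi$ is monotone on it and changes by $\pi$ between antipodal points. So $\varphi$ and $\chi$ each have total variation at most $\pi$. If the circle contains $\pm a$, either $a'$ is already normal to it or $a''=\pm a$. In the latter case, first spin both bodies about $a$ by at most $\pi/2$ to make $a'$ normal. Then rotate the second body about $a'$. ∎

**Theorem 3.** *There is an absolute constant $C$ such that, for every arm and every task,*
$$N(e)\le\Theta^*\le C\,(1+N(e)).$$
*One may take $C=2300$.*

*Proof.* The lower bound follows by integrating (2) and using $\|a_{k+1}-a_k\|\le\alpha_k$.

*Step 1: groups.* Put $j_0=1$. As long as possible, let $j_r\le n$ be the first index with $\alpha_{j_{r-1}}+\dots+\alpha_{j_r-1}\ge\pi/2$. Cutting the chain at the resulting joints $j_0,\dots,j_m$ gives groups of bodies $G_0,\dots,G_{m+1}$, where $G_0$ is the BS. The twists in each group add up to less than $\pi$. Write $A_r=a_{j_r}$.

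For $1\le r\le m$, Lemma 1 gives values $q_k^*$ of the inner joints of $G_r$ for which $A_{r-1}\perp A_r$. In $G_{m+1}$ take $q_k^*=q_k^d$. Add multiples of $2\pi$ successively so that, within each group, the partial sums of $q_k^*-q_k^d$ lie in $[-\pi,\pi]$. By (6), every sum of $v_k=q_k^*-q_k^0$ over consecutive inner joints of one group then has modulus at most
$$K=2\pi+(2+\pi)N(e).$$
The same holds with $q^d$ in place of $q^0$.

Move the inner joints of one group linearly to $q^*$ in unit time, keeping the attitude of its last body fixed. With $V_k=v_i+\dots+v_k$, summation by parts gives
$$\Big\|\sum_{k=i}^jv_ka_k\Big\|=\Big\|V_ja_j-\sum_{k=i}^{j-1}V_k(a_{k+1}-a_k)\Big\|\le(1+\pi)K=:K' .$$
By (1), each body of the group turns by at most $K'$.

*Step 2: conversion.* Perform this motion for $G_1,\dots,G_{m+1}$ in order, keeping the attitudes of all later groups fixed. While $G_r$ moves, $A_{r-1}$ traces a smooth curve $\gamma$ of length at most $K'$, which the earlier groups must follow. For $r\le4$, lock all earlier joints. The earlier bodies then turn by at most $K'$.

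For $r\ge5$, only the four converted groups $G_{r-4},\dots,G_{r-1}$ will follow, each as a rigid body. For any unit vector $a$, the mean of $1/\|P\times a\|$ over $P\in\mathbb S^2$ is $\pi/2$. Since the curves $\pm\gamma$ have zero area, there is a point $P$ off these curves with
$$\int\frac{\|\dot\gamma\|}{\|P\times\gamma\|}\,dt\le\frac\pi2K' .$$
Before moving $G_r$, bring $A_{r-3}$ to $P$ along a shortest arc, keeping $A_{r-5}$ and $A_{r-1}$ fixed. Lemma 4(b), applied on both sides, bounds the rotation of each of the four groups by $2\pi$. Then keep $A_{r-3}=P$ fixed and move $G_r$. By Lemma 4(a), $G_{r-2}$ and $G_{r-1}$ follow with rotation at most $\pi K'/2$.

Each group rotates only during its own conversion and the next four. Every body therefore turns in total by at most
$$B=K'+4(2\pi+\pi K'/2).$$

*Step 3: connection.* Convert the desired configuration in the same way. The two converted configurations have identical inner joints, and their cut joints differ by at most $\|e\|_\infty+4B$. With the inner joints locked, Lemma 3 connects them. Reversing the second conversion completes the maneuver, with
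$$\max_j\Theta_j\le2B+2(\|e\|_\infty+4B)+26\pi\le2230+1560\,N(e).\qquad∎$$

Two consequences are worth recording.

First, suppose that joint set-points matter only modulo $2\pi$. One can then choose $e$ with all partial sums in $[-\pi,\pi]$, so that $N(e)\le\pi$. Every serial revolute arm can thus be reconfigured with the rotation of every body bounded by one absolute constant.

Second, suppose that full turns matter, all twists equal $\alpha$, and $\|e\|_\infty\le\pi$. Since $k/(2+(k-1)\alpha)$ increases with $k$,
$$\frac{n\pi}{2+(n-1)\alpha}\le\sup_{\text{tasks}}\Theta^*\le 2C\,\frac{n\pi}{2+(n-1)\alpha}.$$
The unavoidable worst-case rotation has exact order $\min\{n,1/\alpha\}$.

### D. Control design

Any maneuver above can be retimed into a smooth rest-to-rest reference by stopping at its corners. Consider the model of [1],
$$\ddot x=M_0^{-1}(u_c-C_0)+\delta,\qquad |\delta_i|<k_{\delta_i}(1+\|\dot x\|^2),$$
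where $\dot x$ stacks the BS and joint velocities. Assume that $K_\delta=\operatorname{diag}(k_{\delta_i})$ is known and that the system starts at rest. As in integral sliding mode control [14], the reaching phase can be removed. With reference velocity $\dot x_r$, set $s=\dot x-\dot x_r$ and
$$u_c=C_0+M_0\big(\ddot x_r-(1+\|\dot x\|^2)K_\delta\operatorname{sgn}(s)\big).$$
Then $s(0)=0$ and $s^T\dot s\le0$. Every Filippov solution has $s\equiv0$ and follows the maneuver exactly.

## V. Example and discussion

Consider an orthogonal arm, with frames and joint zeros now chosen so that
$$F(q)=Z(q_1)Y(q_2)Z(q_3)Y(q_4)\cdots .$$
Let the BS start at its desired attitude. Take $q^d=0$, and let $q_j^0$ equal $\pi$ for odd $j$ and $0$ for even $j$.

On the sliding surfaces of [1], the BS does not rotate. The joint errors obey $\dot e_j=-\Gamma_j^\beta|e_j|^\beta\operatorname{sgn}(e_j)$, with $\Gamma_j>0$ and $1/2<\beta<1$. The even joints stay at zero, so the odd axes stay parallel. For every choice of gains,
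$$\Theta_n=\lceil n/2\rceil\pi .$$
By Lemma 3, the same task can be completed with every body turning by at most $28\pi$, whatever $n$ is.

For seven joints, the sliding motion turns the payload twice. Consider instead the following three strokes.

| Stroke | Joint vector | Parameter |
|---|---|---|
| 1 | $(\pi,s,\pi,0,\pi,-s,\pi)$ | $s:0\to\pi$ |
| 2 | $(s,\pi,s,0,s,-\pi,s)$ | $s:\pi\to0$ |
| 3 | $(0,s,0,0,0,-s,0)$ | $s:\pi\to0$ |

Since $Z(2\pi)=-1$ and $Y(\pi)Z(2s)Y(-\pi)=Z(-2s)$, one has $F\equiv1$ throughout. Neither the BS nor the payload rotates, and all joints stay in $[-\pi,\pi]$. If the four initial errors are halved to $\pi/2$, however, then $\eta_0=1$ and $\eta_7=-1$. By Theorem 1, every controller must then rotate the BS or the payload through at least $2\pi$.

The difference appears in the fuel index $\int\|\tau_b\|\,dt$ of [1], where $\tau_b$ is the BS torque. Give the payload a fixed mass and isotropic central inertia $I$. Along a prescribed motion, the balance of angular momentum gives $\tau_b=\tau^{(0)}+I\dot\omega_7$, with $\tau^{(0)}$ independent of $I$. The sliding motion with errors $\pi$ has bounded accelerations and comes to rest at a time $T$ independent of $I$. Hence $\int\|\dot\omega_7\|\,dt\ge\max\|\omega_7\|\ge4\pi/T$, and its fuel index is at least $4\pi I/T-O(1)$. The index of the three strokes, smoothly timed over the same interval, does not depend on $I$. The ratio of the two is therefore unbounded.

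The comparison concerns the ideal sliding motion of [1], not its reaching phase. The constants in Lemma 3 and Theorem 3 are not optimized, so for short arms the useful statements are Theorem 2 and (5). Theorems 2 and 3 use different maneuvers, and neither bounds the duration under torque limits. Joint limits and obstacles preserve all the lower bounds, but may prevent the constructions.

## VI. Conclusion

The shortest-rotation property of the BS cannot in general be extended to the payload, because the two share one quaternion sign. Without joint limits or collision constraints, this is the only obstruction for the two end bodies, up to an arbitrarily small margin, exactly when the total twist is at least $2\pi$. For the whole chain, the unavoidable rotation is given by the norm (6), up to absolute constants. On orthogonal arms, joint-wise sliding can exceed it by a factor proportional to the number of joints.
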